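\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\theta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Iterative Trimming for Mixed Linear Regression\\ Without Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative least trimmed squares (ILTS) repeatedly refits a linear model to the samples with the smallest residuals. In mixed linear regression with corruptions, it is known to converge when started near a component. We ask whether a method of this kind can do without initialization. For Gaussian features, we first show that ILTS converges from almost every start when there are at most three components, and that this is false for four or more. From five components on, every criterion that prefers smaller residuals can have a spurious local minimum.

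Our main result is that the obstruction disappears once samples may receive negative weights. For every number $m$ of components, we give an explicit function of the residuals whose only local minima are the true components. Gradient descent on it recovers a component from almost every start, and a second-order variant recovers all of them in nearly linear time for fixed $m$. The landscape result needs no separation between the components, allows each its own unknown covariance, and tolerates adversarial responses. For balanced, well-conditioned mixtures in $\R^d$ it holds with $d\cdot e^{O(\sqrt{m\log m})}$ samples.
\end{abstract}

\section{Introduction}

Ordinary linear regression explains all responses with one vector, and its loss is convex, so it does not matter where an iterative solver starts. In {\bf mixed linear regression} (MLR), each response is produced by one of $m$ unknown vectors, and the label saying which one is hidden. Some responses may also be {\em corrupted} by an adversary. The natural losses are now nonconvex. Beyond two components, the guarantees we know for minimizing them start from a point that another method has already placed near the answer.

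One such loss is that of {\bf least trimmed squares}~\cite{R84},
\[
\theta\ \mapsto\ \min_{S:\,|S|=\lfloor\tau n\rfloor}\ \sum_{i\in S}\big(y_i-\ip{x_i}{\theta}\big)^2 .
\]
For small $\tau$ it vanishes at every component. Alternating between $S$ and $\theta$ gives {\bf iterative least trimmed squares (ILTS)}. Shen and Sanghavi~\cite{SS19} analyzed its convergence near a component. To reach such a point, they estimate the span of the components and run ILTS from a net of exponential size in $m$. They present ILTS as a test case for a broad principle: learn from bad data by repeatedly fitting the samples that the current model explains best.

This leaves two questions. Does the principle work without the search? If it does not, is there any loss on the residuals whose only local minima are the components? We answer both.

Our analysis rests on an electrostatic picture. For small $\tau$, ILTS approximately climbs the potential $\sum_j w_j/\|\theta-\ts_j\|$ of charges $w_j$ placed at the components $\ts_j$. Restricted to a plane containing the charges, this potential is subharmonic, so it has no local maximum away from them. In higher dimension it can have one. A potential that falls off steeply enough removes such maxima, and we realize one by weighting the residuals with both signs.

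\medskip\noindent\textbf{Main contributions and outline:}
\begin{itemize}
\item {\bf Section~\ref{sec:ilts}} determines for which $m$ ILTS converges globally. For $m\le3$ it converges from almost every start ({\bf Theorem~\ref{thm:three}}). For every $m\ge4$ it is trapped on typical instances, with exponentially high probability over a random start ({\bf Theorem~\ref{thm:four}}). For $m\ge5$ the trap is shared by all monotone criteria ({\bf Proposition~\ref{prop:mono}}).
\item {\bf Section~\ref{sec:signed}} contains the main result. For every $m$ we construct an empirical loss that vanishes exactly at the components, and whose other critical points all have a direction of negative curvature ({\bf Theorem~\ref{thm:land}}). The sample size is linear in $d$ and does not depend on the positions of the components.
\item As a consequence, a signed version of gradient ILTS solves MLR with corruptions from almost every start, without resampling or spectral initialization ({\bf Theorem~\ref{thm:alg}}).
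\end{itemize}

\section{Related Work}

\textbf{Iterative methods for MLR.}
Alternating minimization, gradient descent and EM converge from a good initial point~\cite{YCS14,ZJD16,KC20}. Convergence from a random start is known for two symmetric components~\cite{KQCCD19,CPT23}. That case is a real version of phase retrieval, for which a loss without spurious local minima is known~\cite{SQW18}. We know of no such loss for general mixtures of three or more regressions. For Gaussian mixtures, the likelihood already has bad local maxima with three components~\cite{JZBWJ16}.

\textbf{Moment methods for MLR.}
Li and Liang~\cite{LL18} allow a different covariance for each component, at a cost exponential in $m^2$. For isotropic features, the dependence on $m$ was reduced to $e^{\tilde O(\sqrt m)}$ in~\cite{CLS20}, to quasi-polynomial in~\cite{DK20}, and recently to polynomial in~\cite{CQW26}. We do not improve the last bound. Table~\ref{tab} compares the settings.

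The works~\cite{LL18,CLS20} are the closest to our construction. The idea of driving down the smallest variance in the residual distribution is due to~\cite{LL18}. In~\cite{CLS20} this variance is estimated by Fourier moments, which are sums of negative powers of the distances to the components. Both use such estimates to accept or reject random moves. We instead build one smooth function of a fixed, corrupted sample and control it on all of $\R^d$.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llllc}
\toprule
 & features & method & samples & corruptions\\
\midrule
\cite{KQCCD19} & $\mathcal N(0,I)$, $\ts_1=-\ts_2$ & EM, random start & $\tilde O(d)$ & no\\
\cite{SS19} & $\mathcal N(0,\Sigma_j)$ & ILTS, start near a component & $\tilde O(md)$ & yes\\
\cite{LL18} & $\mathcal N(0,\Sigma_j)$ & moment descent & $d\,\mathrm{poly}(m/Q)+(m/Q)^{O(m^2)}$ & no\\
\cite{CLS20} & $\mathcal N(0,I)$ & Fourier moment descent & $d\,e^{\tilde O(\sqrt m)}$ & no\\
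\cite{CQW26} & $\mathcal N(0,I)$ & high-order moments & $\mathrm{poly}(d,m)$ & no\\
\midrule
Theorem~\ref{thm:alg} & $\mathcal N(0,\Sigma_j)$ & gradient descent, almost any start & $d\,e^{O(\sqrt{m\log m})}$ & yes\\
\bottomrule
\end{tabular}
\caption{Balanced mixtures with covariances of bounded condition number. $Q$ is the relative separation of the components. Logarithmic factors are omitted for earlier work.}
\label{tab}
\end{table}

\textbf{Robust regression and landscape design.}
The ILTS update is the concentration step of~\cite{RV06}, and was analyzed for a single corrupted regression in~\cite{BJK15}. Our loss has the form of an S-estimator~\cite{RY84}, without the usual monotonicity. Designing a loss for its landscape follows~\cite{GLM18}. Electrostatics and Earnshaw's theorem were applied to neural networks in~\cite{PRSZ18}. To pass from landscapes to iterates we adapt arguments of~\cite{AMA05,LSJR16}.

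\section{Problem Setup and Preliminaries}\label{sec:setup}

\textbf{MLR with corruptions.} Let $d\ge2$. The components are distinct vectors $\ts_1,\dots,\ts_m\in\R^d$, with weights $w_j$ that sum to one. Put $w=\min_j w_j$. Independently for $i\in[n]$, a hidden label $z_i$ equals $j$ with probability $w_j$, and
\[
x_i\sim\mathcal N(0,\Sigma_{z_i}),\qquad y_i^\circ=\ip{x_i}{\ts_{z_i}},\qquad\text{where } I\preceq\Sigma_j\preceq\sigma I .
\]
The $\Sigma_j$ are unknown. An adversary who sees everything then changes at most $\gamma n$ responses arbitrarily. We observe the resulting pairs $(x_i,y_i)$, and our {\bf objective} is to find the components.

\subsection{Preliminaries}

Write $e_i=y_i-\ip{x_i}{\theta}$ for the observed residuals at $\theta$, and $e=y^\circ-\ip{x}{\theta}$ for the residual of a fresh clean sample. Let
\[
\rho(\theta)=\min_j\|\theta-\ts_j\|,\qquad \Omega=\R^d\setminus\{\ts_1,\dots,\ts_m\}.
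\]
A local minimum in $\Omega$ is called {\em spurious}. Let $Z$ be standard normal with density $\varphi$, and put
\[
G(a)=\Pr[|Z|\le a],\qquad q(a)=\E[Z^2\one\{|Z|\le a\}]=G(a)-2a\varphi(a).
\]
Repeated integration by parts gives
\begin{equation}\label{eq:psi}
\psi(a):=\frac{q(a)}{2a^3\varphi(a)}=\frac13+\frac{a^2}{3\cdot5}+\frac{a^4}{3\cdot5\cdot7}+\cdots .
\end{equation}
The constants $C,c>0$ may change from line to line. They are absolute unless stated otherwise.

\section{ILTS and Its Global Analysis}\label{sec:ilts}

\begin{algorithm}[h]
\caption{ILTS~\cite{SS19}}\label{alg:ilts}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples, start $\theta_0$, fraction $\tau$
\FOR{$t=0,1,2,\dots$}
\STATE $S_t\leftarrow$ the $\lfloor\tau n\rfloor$ indices with smallest $|y_i-\ip{x_i}{\theta_t}|$
\STATE $\theta_{t+1}\leftarrow$ the least squares fit on $S_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

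In this section $\Sigma_j=I$ and $0<\tau<w$. Write $\theta_{t+1}=M_n(\theta_t)$ for one round of Algorithm~\ref{alg:ilts}. All proofs are in the Appendix.

We begin with the population version. For $\theta\in\Omega$, define $h$ by $\Pr[|e|\le h]=\tau$, and set
\[
\mathcal L(\theta)=\tfrac12\E[e^2\one\{|e|\le h\}],\qquad A(\theta)=\E[xx^\top\one\{|e|\le h\}],\qquad M(\theta)=\theta+A^{-1}\E[ex\one\{|e|\le h\}].
\]
Put $r_j=\|\ts_j-\theta\|$, $\nu_j=(\ts_j-\theta)/r_j$, $a_j=h/r_j$ and $b_j=2w_ja_j\varphi(a_j)$. Let $\bar q=\sum_jw_jq(a_j)$ and $\mu=\sum_jb_ja_j\nu_j/\sum_jb_j$.

\begin{lemma}[population ILTS]\label{lem:pop}
The maps $\mathcal L$ and $A$ are analytic on $\Omega$, and $M(\theta)=\theta-A^{-1}\nabla\mathcal L$. Moreover,
\begin{gather*}
\nabla\mathcal L=\sum_jw_jq(a_j)(\theta-\ts_j),\qquad A=\tau I-\sum_jb_j\nu_j\nu_j^\top\succeq\bar qI,\\
\nabla^2\mathcal L=\bar qI-\sum_jb_j(a_j\nu_j-\mu)(a_j\nu_j-\mu)^\top .
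\end{gather*}
If $m\ge2$ then $\nabla^2\mathcal L\prec A$. If $M(\theta)\in\Omega$ then $\mathcal L(M(\theta))\le\mathcal L(\theta)-\frac12\nabla\mathcal L^\top A^{-1}\nabla\mathcal L$.
\end{lemma}

Note that $\bar q=\sum_jb_ja_j^2\psi(a_j)$. Suppose the $\nu_j$ lie in a $k$-dimensional space, and ignore $\mu$. The trace of the Hessian on that space is then $\sum_jb_ja_j^2(k\psi(a_j)-1)$. In the relevant range $\frac13<\psi<\frac12$, so the sign changes between $k=2$ and $k=3$. The next two theorems make this precise.

\begin{theorem}[at most three components]\label{thm:three}
Let $\tau\le0.8w$, and suppose the components lie in a two-dimensional plane, as they do whenever $m\le3$. Let $E$ be any affine subspace containing that plane. There is an open subset $\mathcal G$ of $E$, of full Lebesgue measure in $E$, with the following property.

For each compact $\mathcal K\subset\mathcal G$ there are $C,c>0$ such that, if $n\ge Cd$ and $\gamma\le c$, then with probability at least $1-4e^{-d}$ every run of ILTS started within distance $c$ of $\mathcal K$ satisfies
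\[
\|\theta_t-\ts_j\|\le C2^{-t}\qquad\text{for some $j$ and all $t$.}
\]
The constants depend on $\tau$, on the weights, and on $(E,\mathcal K,\ts_1,\dots,\ts_m)$ up to isometry. They do not otherwise depend on $d$.
\end{theorem}

\begin{theorem}[four or more components]\label{thm:four}
Let $m\ge4$, $w_j=1/m$, $\tau<1/m$ and $R>0$, and put $\bar\theta=\frac1m\sum_j\ts_j$. There are $C,c,T>0$, depending only on $(m,\tau,R)$, such that for $n\ge Cd$ and $0\le\gamma\le c$ the following hold with probability at least $1-4e^{-d}$.
\begin{enumerate}
\item[(a)] Suppose the Gram matrix of the components is entrywise within $c$ of the identity. If $\|\theta_0\|\le R$ and $\max_j|\ip{\theta_0}{\ts_j}|\le c$, then $\|\theta_t-\bar\theta\|\le1/10$ for all $t\ge T$.
\item[(b)] Suppose the components are orthonormal and $m$ exceeds an absolute constant. Then ILTS never leaves the set $\mathcal R=\{\theta:\|\theta\|\le1,\ \max_j\ip{\theta}{\ts_j}\le1/4\}$.
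\end{enumerate}
\end{theorem}

Replacing the trimmed loss by another robust loss does not help.

\begin{proposition}[monotone criteria]\label{prop:mono}
Take $m\ge5$ orthonormal components of equal weight. For all $\theta\ne\bar\theta$ in a neighborhood of $\bar\theta$,
\[
\Pr\big[|y^\circ-\ip{x}{\theta}|\le h\big]<\Pr\big[|y^\circ-\ip{x}{\bar\theta}|\le h\big]\qquad\text{for every }h>0 .
\]
Hence $\bar\theta$ is a spurious local minimum of every functional of the law of $|e|$ that is monotone under stochastic order.
\end{proposition}

\noindent\textbf{Discussion.}
\begin{itemize}
\item For $m\le3$, one random start near a low-dimensional subspace containing the components can replace the net of~\cite{SS19}. Its failure probability is as small as desired once $n/d$ is large. The constants come from compactness and are not explicit.
\item Theorem~\ref{thm:four}(a) covers components drawn independently from $\mathcal N(0,I/d)$. A uniformly random unit start fails with probability $1-e^{-\Omega(d)}$, however large $n$ is.
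\item Knowing the span of the components exactly does not remove the difficulty. A uniform unit vector in that span lies in $\mathcal R$ with probability at least $1-me^{-m/32}$. So $e^{\Omega(m)}$ random starts are needed.
\item Proposition~\ref{prop:mono} covers the population versions of least trimmed squares, least median of squares, and all M- and S-estimators whose loss is nondecreasing in $|e|$.
\end{itemize}

\section{Signed ILTS and Its Analysis}\label{sec:signed}

We return to general covariances $I\preceq\Sigma_j\preceq\sigma I$. The trimming threshold of ILTS is the scale $s$ at which the average of $\one\{|e_i/s|\le1\}$ reaches $\tau$. We replace this indicator by an oscillating kernel, and minimize the resulting scale.

\begin{definition}[Chebyshev scale]\label{def:scale}
Let $N$ be the smallest positive odd integer such that, with $\ell=\log(12N^6/w)$,
\begin{equation}\label{eq:N}
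N\ge2\ell\qquad\text{and}\qquad N^2\ge12\,\sigma m\,\ell .
\end{equation}
Write the Chebyshev polynomial of degree $N$ as $T_N(\zeta)=\sum_kc_k\zeta^{2k+1}$. Define
\[
K(\xi)=\sum_kc_k2^{k+1/2}K_k(\xi),\qquad K_k(\xi)=\frac{\E[Z^{2k}\cos(\xi Z)]}{\E[Z^{2k}]} .
\]
With $B=4N^6$, the Chebyshev scale of the residuals at $\theta$ is
\[
s(\theta)=\inf\{s>0:\Phi_n(\theta,s)\ge B\},\qquad\text{where}\quad\Phi_n(\theta,s)=\frac1n\sum_{i=1}^nK\!\left(\frac{y_i-\ip{x_i}{\theta}}{s}\right).
\]
\end{definition}

Each $K_k$ is a multiple of the Hermite polynomial of degree $2k$ times $e^{-\xi^2/2}$, so $K$ is explicit. Upper bounds on $m$ and $\sigma$ and a lower bound on $w$ can be used in place of their values. Since $m\le1/w$,
\[
N=O\Big(\sqrt{\sigma m\log(2\sigma/w)}+\log(1/w)\Big).
\]

The kernel is chosen for the following property of $\Phi(\theta,s)=\E K(e/s)$. Near the level $B$, this function curves upward in some direction, wherever $\theta$ is.

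\begin{lemma}[curvature on a level set]\label{lem:key}
If $3N^6\le\Phi(\theta,s)\le5N^6$, then
\[
\rho(\theta)<s\le2\sqrt\sigma\rho(\theta),\qquad s\,\partial_s\Phi\ge2N^6,\qquad\lambda_{\max}(s^2\nabla_\theta^2\Phi)\ge2N^6/m .
\]
\end{lemma}

\begin{theorem}[no spurious local minima]\label{thm:land}
There is an absolute constant $C$ such that the following holds for every $m$ and every choice of components. If
\[
n\ge e^{CN}d\qquad\text{and}\qquad\gamma\le e^{-CN},
\]
then with probability at least $1-4e^{-d}$, whatever the adversary does:
\begin{enumerate}
\item[(a)] $\rho(\theta)\le s(\theta)\le2\sqrt\sigma\rho(\theta)$ for all $\theta\in\R^d$, and $s$ is analytic on $\Omega$;
\item[(b)] at every critical point of $s$ in $\Omega$, the Hessian has a negative eigenvalue.
\end{enumerate}
In particular, the local minima of $s$ on $\R^d$ are exactly $\ts_1,\dots,\ts_m$.
\end{theorem}

Algorithm~\ref{alg:signed} is gradient descent on $s^2/2$. Like the gradient variant of ILTS, it reads a scale off the residuals, weights the samples, and takes a weighted least squares gradient step. Here the weights take both signs.

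\begin{algorithm}[h]
\caption{Signed ILTS}\label{alg:signed}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples, start $\theta_0$, step size $\eta$
\FOR{$t=0,1,2,\dots$}
\STATE $e_i\leftarrow y_i-\ip{x_i}{\theta_t}$ and $s\leftarrow s(\theta_t)$; stop if $s=0$
\STATE $W_i\leftarrow W(e_i/s)$, where $W(\xi)=-K'(\xi)/\xi$
\STATE $\theta_{t+1}\leftarrow\theta_t+\eta s^2\,\big(\sum_iW_ie_ix_i\big)\big/\big(\sum_iW_ie_i^2\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a running time bound we also use a {\bf curvature step}. Let $\Lambda=e^{C_0N}$, with $C_0$ a large absolute constant. At $\theta$, with $s=s(\theta)$, use the power method to find a unit vector $v$ with
\[
\frac1n\sum_iK''(e_i/s)\ip{x_i}{v}^2\ge5 .
\]
Then move to whichever of $\theta\pm sv/\Lambda$ has the smaller scale.

\begin{theorem}[global convergence]\label{thm:alg}
Under the assumptions of Theorem~\ref{thm:land}, and on the same event, the following hold.
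\begin{enumerate}
\item[(a)] Let $0<\eta\le e^{-CN}$. For Lebesgue almost every $\theta_0\in\R^d$, Algorithm~\ref{alg:signed} converges to a component. The convergence is eventually linear.
\item[(b)] From every $\theta_0$, at most $e^{O(N)}\log(2+\rho(\theta_0)/\varepsilon)$ curvature steps reach a point with $\rho(\theta)\le s(\theta)\le\varepsilon$. A step succeeds with probability $1-\delta$ using $e^{O(N)}nd\log(d/\delta)$ operations and two evaluations of the scale.
\item[(c)] Let $\Delta=\min_{j\ne l}\|\ts_j-\ts_l\|$ and $\varepsilon\le\delta\Delta/(Cnm\sqrt{\sigma d})$. Run (b) $m$ times. After each output $\hat\theta$, drop from the sums all samples with $|y_i-\ip{x_i}{\hat\theta}|\le\varepsilon\|x_i\|$, keeping the factor $1/n$. Outside a further event of probability $\delta$, this returns every component to accuracy $\varepsilon$.
\end{enumerate}
\end{theorem}

The landscape is also stable under noise.

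\begin{corollary}[noisy responses]\label{cor:noise}
Add independent $\mathcal N(0,\varsigma_{z_i}^2)$ noise to each $y_i^\circ$, with unknown $\varsigma_j\le\varsigma$. Under the assumptions of Theorem~\ref{thm:land}, and with the same probability, every local minimum of $s$ lies within $4\varsigma$ of a component.
\end{corollary}

\noindent\textbf{Remarks on Theorems~\ref{thm:land} and~\ref{thm:alg}.} First, the components may be linearly dependent and arbitrarily close. Separation enters only the running time of (c), through its logarithm. Second, corruptions do not move the minima at all. Third, for fixed $m$, $w$ and $\sigma$, the sample size is $O(d)$ and the tolerated corruption fraction is a constant, both independent of the target accuracy. Finally, evaluating the scale means solving a scalar equation in the residuals, and the proof shows that its root is unique.

\section{Discussion}

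Fitting the best-explained samples is a globally correct strategy for up to three regressions. Beyond that, a compromise between components can explain the data better than any nearby model. This is a limitation of monotone losses, and local search on a suitable signed loss avoids it for every $m$.

The price is the factor $e^{O(N)}$ in the sample size and in the corruption level, and the constants make the result a theoretical one. We do not know whether any function of the residuals is free of spurious minima with $d\cdot\mathrm{poly}(m)$ samples. We also have no bound on the time that Algorithm~\ref{alg:signed}, without curvature steps, spends near saddle points.

\appendix

\section{Supporting Lemmas}\label{sec:support}

Three lemmas are used repeatedly. They are proved in Appendix~\ref{sec:supportproofs}. The event of the first is the event of probability $1-4e^{-d}$ in all our theorems.

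\begin{lemma}[uniform convergence]\label{lem:unif}
Let $n\ge d+m$. With probability at least $1-4e^{-d}$, the following holds simultaneously for all $\theta\in\R^d$, $s>0$, unit $v$, $k\in\{0,1,2\}$, $J\subset[m]$, $\gamma'\in[0,1]$, and all $F:\R\to[-1,1]$ of total variation at most $1$. If numbers $F_i\in[-1,1]$ equal $\one\{z_i\in J\}F((y_i^\circ-\ip{x_i}{\theta})/s)$ for all but $\gamma'n$ indices, then
\[
\Big|\frac1n\sum_iF_i\ip{x_i}{v}^k-\E\big[\one\{z\in J\}F(e/s)\ip{x}{v}^k\big]\Big|\le C\sigma\Big(\sqrt{\tfrac{d+m}{n}}+\gamma'\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}[ILTS follows its population version]\label{lem:track}
Let $\Sigma_j=I$, $\tau<w$ and $\epsilon>0$, and set $M(\ts_j)=\ts_j$. There are $C,c>0$, depending only on $(\epsilon,\tau,w)$, such that if $n\ge Cd$ and $\gamma\le c$, then on the event of Lemma~\ref{lem:unif}
\[
\|M_n(\theta)-M(\theta)\|\le\epsilon\rho(\theta)\qquad\text{for all }\theta .
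\]
\end{lemma}

\begin{lemma}[saddles are avoided]\label{lem:saddle}
Let $f$ be a real function and $A$ a positive definite matrix function, both analytic on $\Omega$. Put $M(\theta)=\theta-A^{-1}\nabla f$. Suppose that
\begin{enumerate}
\item[(i)] $f(M(\theta))\le f(\theta)-\frac12\nabla f^\top A^{-1}\nabla f$ whenever $M(\theta)\in\Omega$;
\item[(ii)] at each critical point, $\nabla^2f\prec A$ and $\nabla^2f$ has a negative eigenvalue.
\end{enumerate}
Then the starts whose orbit stays in $\Omega$ and has an accumulation point in $\Omega$ form a null set.
\end{lemma}

\section{Proofs in Section~\ref{sec:ilts}}

The threshold satisfies $\sum_jw_jG(a_j)=\tau$. Hence
\begin{equation}\label{eq:a}
G(a_j)\le\tau/w\quad\text{for all }j,\qquad G(a_j)\ge\tau\quad\text{for the nearest component}.
\end{equation}
In particular $h/\rho(\theta)$ is bounded above and below, and $\bar q$ is bounded below, by positive constants depending only on $(\tau,w)$.

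\subsection{Proof of Lemma~\ref{lem:pop}}

The implicit function theorem shows that $h$ is analytic. Given label $j$, we have $e=r_j\ip{x}{\nu_j}$. Therefore
\[
\mathcal L=\tfrac12\sum_jw_jr_j^2q(a_j),\qquad\E[ex\one\{|e|\le h\}]=\sum_jw_jq(a_j)r_j\nu_j,\qquad A=\sum_jw_jA_j,
\]
where $A_j=G(a_j)(I-\nu_j\nu_j^\top)+q(a_j)\nu_j\nu_j^\top\succeq q(a_j)I$. This gives analyticity and the claims about $A$.

The value $2\mathcal L(\theta')$ is the smallest integral of the squared residual at $\theta'$ over an event of probability $\tau$. So, with $e$ and $h$ taken at $\theta$,
\[
\mathcal L(\theta')\le\tfrac12\E\big[(y^\circ-\ip{x}{\theta'})^2\one\{|e|\le h\}\big],
\]
with equality at $\theta'=\theta$. The two sides thus have the same gradient at $\theta$, which gives $\nabla\mathcal L$. The right side is a quadratic with Hessian $A$ and minimizer $M(\theta)$, which gives the descent inequality.

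Next, $\nabla a_j=(\nabla h+a_j\nu_j)/r_j$. Differentiating $\sum_jw_jG(a_j)=\tau$ and multiplying by $h$ gives $\sum_jb_j(\nabla h+a_j\nu_j)=0$, so $\nabla h=-\mu$. Since $q'(a)=2a^2\varphi(a)$,
\[
\nabla^2\mathcal L=\bar qI-\sum_jb_ja_j\nu_j(a_j\nu_j-\mu)^\top .
\]
This is the stated formula, because $\sum_jb_j(a_j\nu_j-\mu)=0$. Finally $\tau-\bar q=\sum_jb_j$, so
\[
A-\nabla^2\mathcal L=\sum_jb_j(I-\nu_j\nu_j^\top)+\sum_jb_j(a_j\nu_j-\mu)(a_j\nu_j-\mu)^\top .
\]
A null vector would be parallel to every $\nu_j$, and would then force all $a_j\nu_j$ to be equal. But the vectors $a_j\nu_j=h(\ts_j-\theta)/r_j^2$ are distinct. \qed

\medskip
These formulas show that $M$ commutes with isometries, and that $M(\theta)$ lies in the affine span of $\theta$ and the components. Any estimate involving $M$ at one or two points can therefore be made in dimension at most $m+1$. Its constants do not depend on $d$.

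\subsection{Proof of Theorem~\ref{thm:three}}

\textbf{(I) Critical points are saddles.} By~\eqref{eq:a}, $G(a_j)\le0.8$, so $a_j<1.3$. By~\eqref{eq:psi},
\[
\psi_j:=\psi(a_j)\le\frac13+\frac{1.69/15}{1-1.69/7}<\frac12 .
\]
Let $\theta\in\Omega$ be critical. It is then a convex combination of the components, so it lies in their plane, and $m\ge2$. Since $w_jq(a_j)r_j=h\,b_ja_j\psi_j$, criticality reads $\sum_jb_ja_j\psi_j\nu_j=0$. Subtracting twice this sum and applying Cauchy--Schwarz,
\[
\|\mu\|^2\sum_jb_j=\frac{\|\sum_jb_ja_j(1-2\psi_j)\nu_j\|^2}{\sum_jb_j}\le\sum_jb_ja_j^2(1-2\psi_j)^2 .
\]
The trace of $\nabla^2\mathcal L$ along the plane is therefore
\[
2\bar q-\sum_jb_ja_j^2+\|\mu\|^2\sum_jb_j\le\sum_jb_ja_j^2\big[(2\psi_j-1)+(2\psi_j-1)^2\big]=\sum_jb_ja_j^2\,2\psi_j(2\psi_j-1)<0 .
\]

\textbf{(II) Components attract.} Let $\theta$ be near $\ts_j$. Since $M(\theta)=A^{-1}\sum_lw_lA_l\ts_l$,
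\[
M(\theta)-\ts_j=A^{-1}\sum_{l\ne j}w_l\big[q(a_l)r_l\nu_l+A_l(\theta-\ts_j)\big].
\]
By~\eqref{eq:a}, $\|A^{-1}\|=O(1)$. For $l\ne j$ we have $a_l=O(r_j)$ and $\|A_l\|\le G(a_l)=O(r_j)$. The right side is thus $O(r_j^2)$. So $M$ is continuous on $\R^d$. Choose $r_0$, less than half the separation, such that $M$ shrinks the distance to $\ts_j$ by a factor of $4$ whenever that distance is at most $r_0$.

\textbf{(III) Almost every population orbit converges.} The map $M$ preserves $E$, and acts there by the formulas of Lemma~\ref{lem:pop} in dimension $\dim E\ge2$. By that lemma and (I), Lemma~\ref{lem:saddle} applies on $E$. Orbits are bounded, since $\mathcal L$ decreases and $\mathcal L\ge\frac12\bar q\rho^2$. So almost every orbit hits a component or accumulates at one. By (II), it converges to that component. The set $\mathcal G$ of starts in $E$ that converge to a component is open, by (II) and continuity.

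\textbf{(IV) Finite samples.} By compactness there is $T$ such that $M^T$ maps $\mathcal K$ to within $r_0/2$ of the components. The map $M$ is uniformly continuous on bounded sets, with a modulus independent of $d$. Take $c$ small, and apply Lemma~\ref{lem:track} with a small $\epsilon\le1/4$. Induction over the first $T$ rounds gives $\rho(\theta_T)\le r_0$. From then on, each round multiplies the distance to the nearest component by at most $\frac14+\epsilon\le\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:four}}

\textbf{(a)} First let the components be orthonormal, and let $P$ project onto the span of their differences. At $\bar\theta$, all $a_j$ have a common value $a$, we have $\mu=0$ and $\nabla\mathcal L=0$, and $\sum_jw_j\nu_j\nu_j^\top=P/(m-1)$. Since $\psi(a)>1/3\ge1/(m-1)$,
\[
\nabla^2\mathcal L(\bar\theta)=2a^3\varphi(a)\Big(\psi(a)I-\frac{P}{m-1}\Big)\succ0 .
\]
This matrix commutes with $A$ and is smaller than $A$. So the derivative $I-A^{-1}\nabla^2\mathcal L$ of $M$ at $\bar\theta$ has norm less than one. There are thus $\lambda<1$ and $r_0\le1/20$ such that $\|M(\theta)-\bar\theta\|\le\lambda\|\theta-\bar\theta\|$ whenever $\|\theta-\bar\theta\|\le r_0$.

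Let $\mathcal A$ be the affine space of points equidistant from the components. It contains every vector orthogonal to all of them, and $M$ preserves it by symmetry. On $\mathcal A$, the loss is a constant multiple of $\|\theta-\bar\theta\|^2+1-1/m$, and its only critical point is $\bar\theta$. By the descent inequality, $M$ strictly decreases $\|\theta-\bar\theta\|$ on $\mathcal A\setminus\{\bar\theta\}$. By compactness, some iterate $M^T$ maps $\{\theta\in\mathcal A:\|\theta\|\le R\}$ to within $r_0/2$ of $\bar\theta$.

In the setting of the theorem, the components are within $O(c)$ of an orthonormal system. The start is within $O(c)$ of its projection onto the orthogonal complement of that system. The population map is jointly continuous in $\theta$ and the components. With Lemma~\ref{lem:track}, this shows that $M_n$ is as close as we wish to the map $M$ above, on a bounded neighborhood of the orbits just described. Hence $\theta_T$ lies in the ball of radius $r_0$. Once the error per round is below $(1-\lambda)r_0$, the iterates cannot leave this ball.

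\textbf{(b)} For $\theta\in\mathcal R$ we have $\|\theta\|^2+\frac12\le r_j^2\le4$. So, with absolute constants, $a_j\asymp\tau$, $b_j=O(\tau/m)$, $\bar q\asymp\tau^3$ and $w_jq(a_j)=O(\bar q/m)$. Put $\beta=\sum_jb_j/(\tau r_j^2)$. Since $\sum_jb_j\le\tau$, we have $\beta\|\theta\|^2\le2/3$. Expanding the formulas of Lemma~\ref{lem:pop} and using orthonormality,
\[
A=\tau\big(I-\beta\theta\theta^\top+O(m^{-1/2})\big),\qquad\nabla\mathcal L=\bar q\big(\theta+O(m^{-1/2})\big),
\]
with errors in operator and Euclidean norm. Therefore
\[
M(\theta)=(1-\lambda)\theta+\lambda p,\qquad\lambda=\frac{\bar q}{\tau(1-\beta\|\theta\|^2)}\asymp\tau^2,\qquad\|p\|=O(m^{-1/2}).
\]
For large $m$ we have $\lambda<1$ and $\|p\|\le1/8$. The set $\mathcal R$ is convex and contains the ball of radius $1/4$ about the origin. So it contains the ball of radius $\lambda/8$ about $M(\theta)$. Lemma~\ref{lem:track} now gives $M_n(\theta)\in\mathcal R$. \qed

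\subsection{Proof of Proposition~\ref{prop:mono}}

Let $U(\theta)=\sum_jw_j/r_j$, and let $r$ be the common distance from $\bar\theta$ to the components. Then $\nabla U(\bar\theta)=0$ and $\nabla^2U(\bar\theta)=r^{-3}(3P/(m-1)-I)\prec0$. So $U(\theta)<1/r$ for $\theta\ne\bar\theta$ near $\bar\theta$. Since $G$ is concave and strictly increasing,
\[
\sum_jw_jG(h/r_j)\le G(hU(\theta))<G(h/r)\qquad\text{for every }h>0 .
\]
The two ends are the probabilities in the statement. \qed

\section{Proofs in Section~\ref{sec:signed}}

\subsection{Proof of Lemma~\ref{lem:key}}

We use only $w_j\ge w$ and $\sum_jw_j\le1$. Note that~\eqref{eq:N} forces $\ell\ge12$ and $N\ge24$.

\textbf{(I) The potential.} Let $Z'$ be an independent copy of $Z$. For $u\ge0$,
\[
\E K_k(\sqrt uZ')=\frac{\E[Z^{2k}e^{-uZ^2/2}]}{\E[Z^{2k}]}=(1+u)^{-k-1/2}.
\]
Summing over $k$ gives
\[
\kappa(u):=\E K(\sqrt uZ')=T_N(\zeta(u)),\qquad\zeta(u)=\sqrt{2/(1+u)} .
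\]
Put $v_j=(\theta-\ts_j)/s$ and $u_j=v_j^\top\Sigma_jv_j$. Then
\begin{gather}
\Phi=\sum_jw_j\kappa(u_j),\qquad s\,\partial_s\Phi=-\sum_j2w_ju_j\kappa'(u_j),\qquad s\nabla_\theta\Phi=\sum_j2w_j\kappa'(u_j)\Sigma_jv_j,\label{eq:Phi}\\
s^2\nabla^2_\theta\Phi=\sum_jw_jH_j,\qquad H_j=4\kappa''(u_j)\Sigma_jv_jv_j^\top\Sigma_j+2\kappa'(u_j)\Sigma_j .\notag
\end{gather}

\textbf{(II) Location of the level set.} We have $|\kappa|\le1$ on $[1,\infty)$ and $\kappa\ge1$ on $[0,1]$. Since $\Phi>1$, some $u_j$ is less than $1$. Hence $\rho(\theta)<s$. On the other hand, every $j$ satisfies
\[
\kappa(u_j)\le(\Phi+1)/w\le6N^6/w\le\cosh\ell .
\]
As $T_N(\cosh\alpha)=\cosh N\alpha$, this gives $\zeta(u_j)\le\cosh(\ell/N)\le\cosh\frac12$. So $u_j\ge9/16$ for all $j$, and hence $s\le2\sqrt\sigma\rho(\theta)$.

\textbf{(III) A bound for each component.} Let $P$ project onto the span of $\Sigma_1v_1,\dots,\Sigma_mv_m$. Then
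\[
\tr(PH_j)=4\kappa''(u_j)\|\Sigma_jv_j\|^2+2\kappa'(u_j)\tr(P\Sigma_j),
\]
where
\begin{equation}\label{eq:geom}
\tfrac12\le\|\Sigma_jv_j\|^2\le\sigma u_j,\qquad0\le\tr(P\Sigma_j)\le\sigma m .
\end{equation}
We claim that for every $j$,
\begin{equation}\label{eq:claim}
-2u_j\kappa'(u_j)\ge\kappa(u_j)-N^6\qquad\text{and}\qquad\tr(PH_j)\ge\kappa(u_j)-N^6 .
\end{equation}
Write $u=u_j$, and note that $\zeta'=-\zeta/(2(1+u))$ and $\zeta''=3\zeta/(4(1+u)^2)$.

{\em Case $u\ge1$.} Markov's inequality gives $|T_N'|\le N^2$ and $|T_N''|\le N^4$ on $[-1,1]$. So
\begin{equation}\label{eq:far}
|\kappa'(u)|\le\frac{N^2}{2(1+u)},\qquad|\kappa''(u)|\le\frac{N^4}{(1+u)^2}.
\end{equation}
Hence $|2u\kappa'|\le N^2$. Also $|\tr(PH_j)|\le\sigma N^4+\sigma mN^2\le N^6/2$, by~\eqref{eq:N}. Since $\kappa\le1$, the claim follows.

{\em Case $u<1$.} Here $1<\zeta\le\cosh(\ell/N)$, $|\zeta'|\ge1/4$ and $\kappa'<0$. All roots of $T_N$ lie in $(-1,1)$, so $T_N'/T_N\ge N/(\zeta+1)\ge N/3$. Thus
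\begin{equation}\label{eq:near}
|\kappa'|\ge N\kappa/12\ge\kappa .
\end{equation}
As $2u\ge1$, this gives the first half of the claim.

The roots of $T_N'$ also lie in $(-1,1)$, so $T_N''/T_N'$ is decreasing on $(1,\infty)$. We bound it at the endpoint $\zeta=\cosh\alpha$, where $\alpha=\ell/N\le1/2$. The Chebyshev equation $(\zeta^2-1)T_N''+\zeta T_N'=N^2T_N$ gives
\[
\frac{T_N''}{T_N'}=\frac{N\coth(N\alpha)\sinh\alpha-\cosh\alpha}{\sinh^2\alpha}\ge\frac{\ell-1.2}{1.1\,\alpha^2}\ge\frac{N^2}{2\ell}\ge6\sigma m .
\]
Since $T_N'\zeta''\ge0$, we get $\kappa''\ge T_N''\,(\zeta')^2\ge\frac32\sigma m|\kappa'|$. By~\eqref{eq:geom} and~\eqref{eq:near},
\[
\tr(PH_j)\ge(3\sigma m-2\sigma m)|\kappa'|\ge\kappa .
\]

\textbf{(IV) Summation.} Multiply~\eqref{eq:claim} by $w_j$ and sum. Both $s\,\partial_s\Phi$ and $\tr(P\,s^2\nabla_\theta^2\Phi)$ are at least $\Phi-N^6\ge2N^6$. The projection $P$ has rank at most $m$, which gives the eigenvalue bound. \qed

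\subsection{Proof of Theorem~\ref{thm:land}}

\textbf{(I) Size of the kernel.} For integers $0\le a,b\le4$, integration by parts gives
\[
|\xi^aK_k^{(b)}(\xi)|\le\frac{1}{\E[Z^{2k}]}\int\Big|\frac{d^a}{dz^a}\big(z^{2k+b}\varphi(z)\big)\Big|\,dz\le(k+2)^{C}.
\]
Also $\sum_k|c_k|\le3^N$, by the Chebyshev recurrence. So $|\xi^aK^{(b)}(\xi)|\le e^{O(N)}$ for $a,b\le4$. For $a,b\le2$, the derivative of $\xi^aK^{(b)}(\xi)$ is then at most $e^{O(N)}/(1+\xi^2)$ in absolute value. These functions thus have total variation $e^{O(N)}$.

\textbf{(II) Uniform approximation.} Call $s^{a+b}\partial_s^a\partial_v^b$ a {\em normalized derivative}, where $\partial_v$ differentiates in $\theta$ along a unit vector $v$. For $a+b\le2$, it turns $K(e/s)$ into $F(e/s)\ip{x}{v}^b$, where $F$ is one of
\[
K,\qquad-K',\qquad-\xi K',\qquad K'',\qquad\xi K''+K',\qquad\xi^2K''+2\xi K' .
\]
Recall that $\sigma,m\le N^2$. Choose $C_0$ so that $\Lambda=e^{C_0N}$ bounds all these normalized derivatives of $\Phi$, and also $|s^3\partial_v^3\Phi|$. A corrupted response changes only the argument of the bounded function $F$. So Lemma~\ref{lem:unif} applies after rescaling $F$. For $C$ large enough, it gives
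\begin{equation}\label{eq:close}
\big|s^{a+b}\partial_s^a\partial_v^b(\Phi_n-\Phi)\big|\le\frac1{4\Lambda^2}\qquad\text{for all }\theta,\ s,\ v\text{ and }a+b\le2 .
\end{equation}
In particular, these normalized derivatives of $\Phi_n$ are bounded by $2\Lambda$.

\textbf{(III) The scale.} We have $\kappa(0)=T_N(\sqrt2)\ge\cosh(N/2)\ge6N^6/w$. At $\theta=\ts_j$, therefore, $\Phi_n\ge6N^6-2>B$ for all $s>0$. So $s(\ts_j)=0$.

Let $\theta\in\Omega$. For $s\le\rho(\theta)$, all $u_j\ge1$, so $\Phi_n\le2$. For large $s$, $\Phi_n>B$. So the equation $\Phi_n(\theta,s)=B$ has a root. At any root, Lemma~\ref{lem:key} and~\eqref{eq:close} give $\rho(\theta)<s\le2\sqrt\sigma\rho(\theta)$ and
\begin{equation}\label{eq:root}
D:=s\,\partial_s\Phi_n\ge1,\qquad\lambda_{\max}(s^2\nabla_\theta^2\Phi_n)\ge7 .
\end{equation}
Every root is a strict upward crossing, so there is only one, and it equals $s(\theta)$. It is analytic in $\theta$ by the implicit function theorem. This proves (a).

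\textbf{(IV) Curvature.} Differentiate $\Phi_n(\theta,s(\theta))=B$ twice along $v$, and write $s',s''$ for the derivatives of $s$. This gives
\begin{equation}\label{eq:impl}
Ds'=-s\,\partial_v\Phi_n,\qquad D\,ss''=-s^2\big(\partial_v^2\Phi_n+2s'\,\partial_v\partial_s\Phi_n+(s')^2\,\partial_s^2\Phi_n\big).
\end{equation}
At a critical point $s'=0$. Taking for $v$ the top eigenvector in~\eqref{eq:root} gives $s''<0$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

\textbf{(a)} Let $f=s^2/2$. With the weights of Algorithm~\ref{alg:signed},
\[
s\nabla_\theta\Phi_n=\frac1{ns}\sum_iW_ie_ix_i,\qquad D=\frac1{ns^2}\sum_iW_ie_i^2 .
\]
By~\eqref{eq:impl}, the update is $\theta\mapsto\theta-\eta\nabla f$. The same identities give $|s'|\le2\Lambda$ and $|ss''|\le2\Lambda(1+2\Lambda)^2$. So $\|\nabla^2f\|\le22\Lambda^3$ on $\Omega$. Near a component, $f=O(\rho^2)$ and $\|\nabla f\|=O(\rho)$. Hence $f$ is continuously differentiable on $\R^d$, and its gradient is $22\Lambda^3$-Lipschitz.

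For $\eta<1/(22\Lambda^3)$, Lemma~\ref{lem:saddle} applies with $A=I/\eta$. Orbits are bounded, since $f$ decreases and $s\ge\rho$. So almost every orbit hits a component or accumulates at one. Then $f(\theta_t)\to0$ and the step lengths tend to zero, so the orbit converges to a single component $\ts_j$.

As $\theta\to\ts_j$, we have $u_l\to\infty$ for $l\ne j$. By~\eqref{eq:far}, these components contribute $o(1)$ to $s\nabla_\theta\Phi$ in~\eqref{eq:Phi}. By~\eqref{eq:geom} and~\eqref{eq:near}, component $j$ contributes a vector of norm at least $w_j\kappa(u_j)\ge\Phi-1\ge2N^6$. So near $\ts_j$ we have $\|\nabla s\|\ge1/(2\Lambda)$, that is, $\|\nabla f\|^2\ge f/(2\Lambda^2)$. Each step then multiplies $f$ by at most $1-\eta/(4\Lambda^2)$.

\textbf{(b)} The matrix $H=s^2\nabla_\theta^2\Phi_n=\frac1n\sum_iK''(e_i/s)x_ix_i^\top$ has norm at most $2\Lambda$ and top eigenvalue at least $7$. Run the power method on $H+2\Lambda I$ from a random vector. With probability $1-\delta$, it finds a unit $v$ with $v^\top Hv\ge5$ in $O(\Lambda\log(\Lambda d/\delta))$ multiplications. Each costs $O(nd)$.

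By~\eqref{eq:close}, $s^2\partial_v^2\Phi\ge4$. Choose the sign in $\theta'=\theta\pm sv/\Lambda$ so that the first-order change of $\Phi$ is nonnegative. Taylor's theorem gives
\[
\Phi(\theta',s)\ge\Phi(\theta,s)+\frac2{\Lambda^2}-\frac1{6\Lambda^2}.
\]
By~\eqref{eq:close} again, $\Phi_n(\theta',s)\ge B+\Lambda^{-2}$. The function $\Phi_n$ is $2\Lambda$-Lipschitz in $\log s$, so
\[
s(\theta')\le e^{-1/(2\Lambda^3)}s(\theta).
\]
The bound on the number of steps now follows from Theorem~\ref{thm:land}(a).

\textbf{(c)} For a unit vector $v$ and $x\sim\mathcal N(0,\Sigma_l)$, we have $\Pr[|\ip xv|\le a\|x\|]\le Ca\sqrt{\sigma d}$. This is the small-ball bound for one coordinate of a uniform unit vector. By a union bound, with probability $1-\delta$,
\[
|\ip{x_i}{\ts_{z_i}-\ts_j}|>2\varepsilon\|x_i\|\qquad\text{for all $i$ and all $j\ne z_i$}.
\]
If $\|\hat\theta-\ts_j\|\le\varepsilon$, the clean samples dropped are then exactly those with label $j$. Let $J$ be the set of labels not yet found. Lemma~\ref{lem:unif} for this $J$ gives~\eqref{eq:close} for the reduced sums, with $\Phi=\sum_{j\in J}w_j\kappa(u_j)$. Lemma~\ref{lem:key} and the arguments above need only $\sum_jw_j\le1$. So the next run finds a component in $J$. \qed

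\subsection{Proof of Corollary~\ref{cor:noise}}

The proof of Lemma~\ref{lem:unif} does not use the form of $y^\circ$, so~\eqref{eq:close} still holds. The formulas~\eqref{eq:Phi} hold with $u_j=v_j^\top\Sigma_jv_j+\varsigma_j^2/s^2$. On the level set we still have $s>\rho(\theta)$, $u_j\ge9/16$ and $s\,\partial_s\Phi\ge2N^6$. So $s$ is analytic on $\Omega$.

If $\rho(\theta)>4\varsigma$, then $\|\Sigma_jv_j\|^2\ge u_j-1/16\ge1/2$, so~\eqref{eq:geom} holds. The eigenvalue bound in~\eqref{eq:root} follows as before. By~\eqref{eq:impl}, $\theta$ is not a local minimum. \qed

\section{Proofs in Appendix~\ref{sec:support}}\label{sec:supportproofs}

\subsection{Proof of Lemma~\ref{lem:unif}}

We use two standard bounds~\cite{V18}, which hold together with probability at least $1-4e^{-d}$.
\begin{enumerate}
\item[(i)] By sub-Gaussian covariance estimation, $\|\frac1n\sum_ix_ix_i^\top-\E xx^\top\|\le C\sigma\sqrt{d/n}$.
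\item[(ii)] Consider the events $\{z\in J,\ (x,y^\circ)\in\mathcal H_1\cap\mathcal H_2\}$, where each $\mathcal H_i$ is an open or closed halfspace of $\R^{d+1}$, or the whole space. They form a class of VC dimension $O(d+m)$. So their empirical and true probabilities differ by at most $C\sqrt{(d+m)/n}$.
\end{enumerate}
Put $\epsilon=\sqrt{(d+m)/n}+\gamma'\le2$ and $V^2=2\sigma/\sqrt\epsilon\ge1$. Let $\pi(a)$ be $a$ clipped to $[-V,V]$.

A function whose supremum norm and variation are at most $b$ is a signed mixture, of total mass at most $2b$, of the constant $1$ and indicators of half-lines. Apply this to $F$ and to $\pi^k$. By (ii), the deviation in the lemma is at most $CV^2\epsilon$ when $\ip xv$ is replaced by $\pi(\ip xv)$. This includes at most $2\gamma'V^2$ for the modified indices.

The clipping error satisfies $|a^k-\pi(a)^k|\le a^2-\pi(a)^2$. For $a=\ip xv$, the right side has mean at most $\E a^4/V^2\le3\sigma^2/V^2$. By (i) and (ii), its empirical mean exceeds its mean by at most $CV^2\epsilon$. The total error is at most $C(V^2\epsilon+\sigma^2/V^2)\le C\sigma\sqrt\epsilon$. \qed

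\subsection{Proof of Lemma~\ref{lem:track}}

Here $o(1)$ denotes a quantity that tends to zero as $d/n$ and $\gamma$ do, uniformly in $\theta$, for fixed $(\tau,w)$. Let $\theta\in\Omega$, and let $S$ be the set selected by ILTS.

By~\eqref{eq:a} for the nearest component, $\Pr[|e|\le2h]$ exceeds $\tau$ by a constant. Lemma~\ref{lem:unif} with $k=0$ then shows that $|e_i|\le2h$ for all $i\in S$. It also shows that $S'=\{i:|e_i|\le h\}$ has size $(\tau+o(1))n$. One of $S$ and $S'$ contains the other, so they differ in $o(1)\,n$ indices.

Count these indices, together with the corrupted ones, as modified. Apply Lemma~\ref{lem:unif} to constant multiples of $\one\{|\xi|\le1\}$ and $\xi\one\{|\xi|\le1\}$. This gives
\[
\Big\|\frac1n\sum_{i\in S}x_ix_i^\top-A\Big\|=o(1),\qquad\Big\|\frac1n\sum_{i\in S}e_ix_i+\nabla\mathcal L\Big\|=o(1)\,h .
\]
Now $M_n(\theta)-\theta=(\sum_{i\in S}x_ix_i^\top)^{-1}\sum_{i\in S}e_ix_i$. The claim follows from $\|A^{-1}\|\le1/\bar q=O(1)$ and $\|\nabla\mathcal L\|\le h=O(\rho(\theta))$.

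At $\theta=\ts_j$, more than $\tau n$ residuals vanish, so all selected residuals are zero. Any $d$ feature vectors are almost surely independent, so $M_n(\ts_j)=\ts_j$. \qed

\subsection{Proof of Lemma~\ref{lem:saddle}}

\textbf{(I) The orbit converges.} Let $\bar\theta\in\Omega$ be an accumulation point, and normalize $f(\bar\theta)=0$. By (i), $f_t:=f(\theta_t)$ decreases to $0$, and $\nabla f(\bar\theta)=0$. The {\L}ojasiewicz inequality for analytic functions (see~\cite{AMA05}) gives $c>0$ and $\alpha\in(0,1)$ with $\|\nabla f\|\ge c|f|^{1-\alpha}$ on a ball around $\bar\theta$. While $\theta_t$ is in this ball and $f_t>0$, concavity and (i) give
\[
f_t^\alpha-f_{t+1}^\alpha\ge\alpha f_t^{\alpha-1}(f_t-f_{t+1})\ge c'\|\theta_{t+1}-\theta_t\| ,
\]
for some $c'>0$. If $f_t=0$, the orbit has stopped. Sum this inequality from a time at which $\theta_t$ is very close to $\bar\theta$. The orbit then never leaves the ball and has finite length, so it converges to $\bar\theta$.

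\textbf{(II) Few orbits stay near a critical point.} At a critical point $\bar\theta$, the derivative of $M$ is $I-A^{-1}\nabla^2f$. It is self-adjoint for the inner product defined by $A(\bar\theta)$, whose norm we use in this step. By (ii), its eigenvalues are positive and at least one exceeds $1$. Let $E_+$ be the sum of the eigenspaces with eigenvalue above $1$, and let $\lambda$ be the least such eigenvalue. Write $v=v_++v_-$ for the orthogonal splitting with $v_+\in E_+$.

Take a closed ball $\mathcal B\subset\Omega$ about $\bar\theta$ on which the derivative of $M$ is within $\epsilon=(\lambda-1)/4$ of its value at $\bar\theta$. Suppose two points of $\mathcal B$ differ by $v$, with $\|v_+\|\ge\|v_-\|$. Their images differ by a vector $v'$ with
\[
\|v'_+\|\ge(\lambda-2\epsilon)\|v_+\|=(1+2\epsilon)\|v_+\|\ge\|v'_-\| .
\]
So two orbits that stay in $\mathcal B$ forever cannot start with a nonzero difference in $E_+$. The set of starts of such orbits is closed, and meets each translate of $E_+$ at most once. By Fubini's theorem it is null.

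\textbf{(III) Conclusion.} If there is no critical point, (I) finishes the proof. Otherwise the Jacobian determinant of $M$ is analytic and not identically zero on the connected set $\Omega$. So $M$ is a local diffeomorphism almost everywhere, and preimages of null sets are null. The interiors of countably many balls $\mathcal B$ cover the critical points. By (I), every orbit under consideration eventually stays in one of them. Its start therefore lies in a countable union of iterated preimages of null sets. \qed

\end{document}
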